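# Cauchy Errors and Spurious Factors in the High-dimensional Scaled Realized Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Summary.** The scaled realized covariance (SRCV) matrix of Chakrabarti and Sen corrects for asynchronous trading by dividing each product of refresh-time returns by their relative overlap. We determine what these weights do to the spectrum, for Brownian prices and Poisson trading with $p$ stocks and about $n$ refresh times. For fixed $p$ the estimator is inconsistent and its errors are Cauchy. When $p\to\infty$ and $p/n\to c$, the bulk obeys the Marčenko–Pastur equation, but the extreme eigenvalues are governed by a Poisson process with an explicit intensity. For a well-conditioned covariance matrix and $c<1$, the limiting probability that the estimate is positive semidefinite is at most $e^{-2/\pi}\approx0.53$. For uncorrelated stocks and $p/n\to0$, the rescaled bulk passes from the semicircle law to the law of a Cauchy random matrix at $n\asymp p^3$.

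**Keywords:** Asynchronicity, Refresh time, Realized covariance, Spectral distribution, Outliers, Heavy tails.

## 1 Introduction

Different stocks trade at different moments. Returns that are treated as simultaneous therefore cover different stretches of time, and their sample covariance is too small. This is one cause of the Epps effect [1]. The Hayashi–Yoshida estimator [2] avoids the bias by summing over all overlapping returns. Another remedy is to synchronize first and then inflate each product by the reciprocal of its relative overlap. Münnix, Schäfer and Guhr [3] did this on a calendar grid.

Chakrabarti and Sen [4] apply such weights at refresh times [5] and call the result the SRCV matrix. They state that it is consistent for two stocks. They then use it to motivate their assumption that the Hayashi–Yoshida matrix is close to a weighted sample covariance matrix $S$, obtained by replacing the matrix of weights in each interval by a scalar. The spectrum of the SRCV matrix itself is not studied there. We ask what is lost in that replacement.

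The answer turns on a rare event. A stock may trade just after a refresh time and then stay silent until the next one. Its return then barely overlaps the returns of the stocks that traded at, or just before, the first of these times. The resulting weights are of order $n$ in a number of intervals that stays of order one, whatever $p$ and $n$ are. They leave the unscaled limiting spectral distribution unchanged, but they destroy consistency and create false factors and negative eigenvalues. We find the limit law of each effect.

Earlier work on spectra of realized covariance matrices includes Zheng and Li [6] and Heinrich and Podolskij [7] for synchronous data, and Xia and Zheng [8] for noisy data. Those results concern the bulk and involve no overlap weights. The closest results in form are about matrices with heavy-tailed entries. Poisson extreme eigenvalues were found in [9, 10]. Their coexistence with a bulk of the same size, at the critical tail index, was predicted in [11] and proved by Diaconu [12] and Han [13]; see [14] for correlation matrices. The bulk law for Cauchy entries is due to Cizeau and Bouchaud [15] and Ben Arous and Guionnet [16].

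We borrow from [11, 13] the idea of treating large entries as a finite-rank perturbation, and we locate outliers by the method of [17]. The theorems of those papers do not apply here. Our returns are conditionally Gaussian, the weights are dependent and act entrywise, and the large entries come in clusters along a row.

Section 2 describes the model and treats fixed dimension. Section 3 lists the random matrix results that we use. Sections 4 and 5 treat $p/n\to c$ and $p/n\to0$. Section 6 evaluates the formulas and Section 7 concludes. The lemmas are proved in the Appendix.

## 2 Scaled Realized Covariance and Asynchronicity

The following assumptions hold throughout.

- $(\mathcal C_1)$ The log prices are $X_t=\Sigma^{1/2}W_t$, where $W$ is a standard Brownian motion in $\mathbb R^p$, $\Sigma_{ii}=1$ and $\|\Sigma\|\le K$.
- $(\mathcal C_2)$ All prices are observed at time $0$. Afterwards the stocks trade at the points of independent Poisson processes of rate $\nu$, independent of $X$.

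Thus $\Sigma$ is the integrated covariance matrix of the day $[0,1]$. Rescaling a stock only rescales a row and a column of the estimator.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\circ$ for the entrywise product, and $\lambda_1\ge\dots\ge\lambda_p$ for eigenvalues. "W.h.p." means with probability tending to one. Constants $C$ may depend on $K$ and $\sup p/n$. The letters $\eta$ and $\zeta$, with any indices, denote independent standard exponential and standard normal variables.

### 2.1 The estimator

Let $T_0=0$, and let $T_k$ be the first time by which every stock has traded since $T_{k-1}$. Let $t_k^i$ be the last trade of stock $i$ up to $T_k$, and put
$$\Delta_k^i=X^i_{t_k^i}-X^i_{t^i_{k-1}},\qquad N=\max\{k:T_k\le1\}.$$
We measure lengths in units of $1/\nu$:
$$D_k=\nu(T_k-T_{k-1}),\qquad a_k^i=\nu(t_k^i-T_{k-1}),\qquad b_k^i=D_k-a_k^i,\qquad b_0^i=0.$$
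The length of a return and the overlap of two returns are
$$\ell_k^i=a_k^i+b_{k-1}^i,\qquad L_k^{ij}=a_k^i\wedge a_k^j+b_{k-1}^i\wedge b_{k-1}^j.$$
The SRCV matrix is
$$\widehat\Sigma=\sum_{k\le N}\Psi_k\circ\Delta_k\Delta_k^T,\qquad \Psi_k^{ij}=\frac{\sqrt{\ell_k^i\ell_k^j}}{L_k^{ij}}.$$
The formula printed in [4] has the first stock's length twice under the root. We read this as a misprint, since the weight matrix is declared symmetric there and its precursor [18] uses the geometric mean.

We compare $\widehat\Sigma$ with the unobservable synchronous matrix
$$S=\sum_{k\le N}Y_kY_k^T,\qquad Y_k=X_{T_k}-X_{T_{k-1}}=\sqrt{\tau_k}\,\Sigma^{1/2}\mathbf z_k,\qquad \tau_k=D_k/\nu.$$
The $\mathbf z_k$ are independent standard normal vectors, so $S$ has the form used in [4].

Let $\mathcal T$ be the $\sigma$-field of the trading times, and let $Z_k^i=(\nu/\ell_k^i)^{1/2}\Delta_k^i$. Given $\mathcal T$, these variables are jointly normal with unit variances and $|\mathrm{Cov}(Z_k^i,Z_l^j)|\le|\Sigma_{ij}|$. Schur's product theorem gives $\mathrm{Cov}(Z_k)\preceq KI$. The summands of $\widehat\Sigma_{ij}$ are
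$$\xi_k^{ij}=\frac{\ell_k^i\ell_k^j}{\nu L_k^{ij}}Z_k^iZ_k^j,\qquad\text{with}\qquad \mathbb E[\xi_k^{ij}\mid\mathcal T]=\frac{\Sigma_{ij}}\nu\sqrt{\ell_k^i\ell_k^j}.\tag{1}$$
Summands whose indices $k$ differ by at least two are independent, both unconditionally and given $\mathcal T$.

### 2.2 Small overlaps under refresh-time sampling

Let $J_k$ be the stock that trades at $T_k$, so that $b_k^{J_k}=0$. Put $E_k^{J_k}=D_k$ and $E_k^i=b_k^i$ for $i\ne J_k$. *The $E_k^i$ are independent standard exponential variables.*

Indeed, the intervals are i.i.d. by the strong Markov property. Consider the event $\{J_k=j,\ D_k\in dx,\ b_k^i\in dy_i\text{ for }i\ne j\}$, where $y_i<x$. It says that $j$ first trades at $x$, and that each other stock $i$ trades at $x-y_i$ and not again before $x$. Its probability is $e^{-x}dx\prod_{i\ne j}e^{-y_i}dy_i$, as claimed.

The ranking of the stocks in interval $k$ is therefore uniform and independent of the order statistics $E_k^{(1)}<\dots<E_k^{(p)}=D_k$. By Rényi's representation, the spacings counted from the top are independent exponentials with rates $1,\dots,p$. Put
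$$h=\sum_{j\le p}\frac1j,\qquad n=\frac\nu h.$$
Then $\mathbb ED_k=h$, $\mathrm{Var}\,D_k\le2$ and $\mathbb ED_k^8\le Ch^8$. Also $N/n\to1$ in probability as $n\to\infty$. Moreover,
$$\delta_k:=\min_ia_k^i=E_k^{(p)}-E_k^{(p-1)}$$
is standard exponential for every $p$, and is independent of $E_k^{(1)},\dots,E_k^{(p-1)}$. Let $I_k$ be the stock attaining this minimum.

Fix $\alpha\in(0,1)$. Call the return $(i,k)$ *stale* if $a_k^i<1$. Call the triple $(k,i,j)$ stale if $a_k^i<1\wedge a_k^j$. Call it *critical* if in addition $k\ge2$, $a_k^i<\alpha$ and $b_{k-1}^j<\alpha$. With sums over $k\le N$, write
$$\widehat\Sigma=\Sigma^{\rm reg}+V_\alpha+V_\alpha^T+P_\alpha,\tag{2}$$
$$P_\alpha=\sum_{\text{critical}}\xi_k^{ij}(e_ie_j^T+e_je_i^T),\qquad V_\alpha=\sum_{\text{stale, not critical}}\xi_k^{ij}e_ie_j^T.$$
Thus $\Sigma^{\rm reg}$ is $\widehat\Sigma$ with the off-diagonal products that involve a stale return deleted.

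Call $k$ *exceptional* if $\delta_k<\alpha$. Critical triples occur only at exceptional $k$. The law of the top two spacings and $N/n\to1$ give the following fact, whether or not $p$ grows.

**(E)** Let $\alpha=A/n$, with $A$ fixed and $n\to\infty$. The points $n\delta_k$ of the exceptional $k\le N$ converge to a unit-rate Poisson process on $(0,A)$. W.h.p. these $k$ are exactly the exceptional $k\le n$, none equals $1$, no two are adjacent, and in each of them $I_k$ is the only stock with $a_k^i<\alpha$.

We also use LePage's series [19]. Let $v_r$ be a Poisson process of rate $\beta$ on $(0,\infty)$, with i.i.d. symmetric square-integrable marks $\chi_r$. Since $\int_0^\infty(1-\cos(1/v))\,dv=\pi/2$, the characteristic function shows that
$$\sum_r\chi_r/v_r\quad\text{is Cauchy with scale }\tfrac\pi2\beta\,\mathbb E|\chi_1|.\tag{3}$$

### 2.3 Inconsistency in fixed dimension

**Theorem 1.** *Fix $p\ge2$ and $\Sigma$, and let $\nu\to\infty$. Then $\widehat\Sigma_{ii}\to1$ in probability and, jointly for $i<j$,*
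$$\widehat\Sigma_{ij}\Rightarrow\rho_p\Sigma_{ij}+\gamma_p\mathsf C_{ij}.$$
*The $\mathsf C_{ij}$ are independent standard Cauchy variables, and*
$$\rho_p=\frac{\mathbb E\sqrt{\ell_2^i\ell_2^j}}h<1,\qquad\gamma_p=\frac{2(p-h)\big((p+1)h-2p\big)}{p^2(p-1)^2h}.$$

In particular $\gamma_2=1/12$. Our model satisfies the hypotheses of Theorem 1 of [4], so that consistency statement is false. The estimator of [18] divides by the *average* overlap and is not affected.

*Proof.* By (1) and the law of large numbers, $\mathbb E[\widehat\Sigma_{ij}\mid\mathcal T]$ tends to $\rho_p\Sigma_{ij}$ for $i\ne j$, and to $1$ for $i=j$. Since $\mathbb E\ell_2^i=h$, the Cauchy–Schwarz inequality gives $\rho_p<1$.

Take $\alpha=A/n$ and centre the summands given $\mathcal T$. Those in $\Sigma^{\rm reg}$ have $L_k^{ij}\ge1$ or $i=j$, so their total conditional variance is $O_P(1/n)$. By Lemma 1, those in $V_\alpha$ have total conditional variance of mean at most $C/A+o(1)$ on $\{N\le2n\}$. There are $O_P(1)$ critical summands, and their conditional means vanish in the limit. It remains to find the limit of $P_\alpha$ and let $A\to\infty$.

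By (E), w.h.p. the critical triples are the $(k,I_k,J_{k-1})$ with $k$ exceptional and $I_k\ne J_{k-1}$. The pairs $(I_k,J_{k-1})$ are independent and uniform on $\{1,\dots,p\}^2$. For such a triple $(k,i,j)$ we have $L_k^{ij}=\delta_k$, and hence
$$\xi_k^{ij}=\frac{\ell_k^i\ell_k^j}{h\,n\delta_k}Z_k^iZ_k^j.$$
The correlation of $Z_k^i$ and $Z_k^j$ tends to zero with $\delta_k$.

The lengths $\ell_k^i$ and $\ell_k^j$ converge to independent variables. The first limit is a uniformly chosen one of $E^{(1)},\dots,E^{(p-1)}$. The second is distributed as $E^{(p-1)}$ minus a uniformly chosen one of $0,E^{(1)},\dots,E^{(p-2)}$. The expected order statistics sum to $p$, and the top two are $h$ and $h-1$. So the two limits have means
$$\frac{p-h}{p-1}\qquad\text{and}\qquad\frac{(p+1)h-2p}{p-1}.$$
In the limit, the unordered pairs receive independent Poisson processes of rate $2/p^2$. Now apply (3) with $\mathbb E|\zeta\zeta'|=2/\pi$. ∎

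## 3 Spectral Distribution

Let $F^B$ be the empirical spectral distribution of a symmetric $p\times p$ matrix $B$. The Stieltjes transform of a law $F$ is $s(z)=\int(x-z)^{-1}dF(x)$. Convergence of random spectral distributions means weak convergence in probability. We use the following known results.

- **(R1)** The Lévy distance between $F^B$ and $F^{B'}$ is at most $\mathrm{rank}(B-B')/p$. Its cube is at most $\|B-B'\|_F^2/p$ [20, Appendix A].

- **(R2)** Let $\mathsf W=m^{-1}\sum_{k\le m}\mathbf z_k\mathbf z_k^T$, with $p/m\to c>0$. If $F^\Sigma\to H$, the spectral distribution of $\Sigma^{1/2}\mathsf W\Sigma^{1/2}$ converges to the law determined by the Marčenko–Pastur equation
$$s(z)=\int\frac{dH(t)}{t(1-c-czs(z))-z}.\tag{4}$$
For $\Sigma=I$ call this law $F_c$. The extreme points of its support are $(1-\sqrt c)_+^2$ and $(1+\sqrt c)^2$, and the extreme eigenvalues of $\mathsf W$ converge to them [20]. We let $F_0$ be the unit mass at $1$.

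- **(R3)** Let $\mathrm{SC}_t$ be the semicircle law on $[-2t,2t]$. If $p\to\infty$ and $p/m\to0$, the spectral distribution of $\sqrt{m/p}\,(\mathsf W-I)$ converges to $\mathrm{SC}_1$ [21].

- **(R4)** Let $\mathsf C$ be symmetric with independent standard Cauchy entries. The spectral distribution of $t\mathsf C/p$ converges to a nonrandom law, which we call $\mathrm{CB}_t$ [16, Theorem 1.1]. By (R1), the diagonal may be set to zero.

- **(R5)** If $F^B\to\mu$, $F^{B'}\to\mu'$ and $O$ is an independent Haar orthogonal matrix, then $F^{B+OB'O^T}$ converges to the free convolution $\mu\boxplus\mu'$. For bounded matrices see [22]. The general case follows by truncating eigenvalues, using (R1) and the weak continuity of $\boxplus$ [23].

## 4 Spectral Analysis of the High Dimensional SRCV Matrix

In this section we add one assumption.

- $(\mathcal A)$ $p\to\infty$ and $p/n\to c\in[0,\infty)$.

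Define
$$\Lambda_c(t)=\frac2{\pi t}+\frac c{t^2}+\frac{2c}\pi\int_0^\infty xe^{-tx}\arctan(cx)\,dx.\tag{5}$$
Let $\theta_1>\theta_2>\dots$ be the points of a Poisson process on $(0,\infty)$ whose expected number of points above $t$ is $\Lambda_c(t)$.

**Theorem 2.** *Under $(\mathcal A)$, jointly for any finite set of indices $r$,*
$$\big(\lambda_r(\widehat\Sigma-S),\ \lambda_{p+1-r}(\widehat\Sigma-S)\big)\Rightarrow(\theta_r,-\theta_r).$$
*If also $F^\Sigma\to H$, then $F^{\widehat\Sigma}$ converges to the law given by (4).*

The first limit does not depend on $\Sigma$. When $c=0$, Lemma 7 gives $\|S-\Sigma\|\to0$, and therefore
$$\mathbb P(\|\widehat\Sigma-\Sigma\|\le t)\to e^{-2/(\pi t)}.$$
This holds however fast the trading rate grows.

*Proof.* By (2) and Lemmas 2 and 4, for every $\varepsilon>0$,
$$\lim_{A\to\infty}\limsup_{p\to\infty}\ \mathbb P\big(\|\widehat\Sigma-S-P_{A/n}\|>\varepsilon\big)=0.\tag{6}$$
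Let $\{v\}$ be a unit-rate Poisson process on $(0,\infty)$. Attach independently to each point the variables $\eta,\zeta,\zeta_0,\zeta_1,\dots$ and a Poisson process $y_1<y_2<\dots$ of rate $c$. Put $y_0=0$ and
$$\theta^A(v)=\mathbf 1\{v<A\}\ \eta|\zeta|\Big(\sum_{m\ge0:\,y_m<A}\frac{\zeta_m^2}{(v+y_m)^2}\Big)^{1/2}.\tag{7}$$
By Lemma 5, the nonzero eigenvalues of $P_{A/n}$ converge in distribution to the numbers $\pm\theta^A(v)$, $v<A$. As $A\to\infty$, $\theta^A(v)$ increases to $\theta^\infty(v)$. By Lemma 6, these limits form the process $\{\theta_r\}$. Only finitely many exceed any positive level, so the ordered values converge too. Weyl's inequality and (6) prove the first claim.

The rank of $P_{A/n}$ is $O_P(1)$. By (6) and (R1), $\widehat\Sigma$ and $S$ therefore have the same limiting spectral distribution, which Lemma 7 identifies. ∎

We turn to the eigenvalues of the estimate itself. Put
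$$\Phi(\theta)=\theta+\frac\theta{\theta-c},\qquad\theta_+=\max(c+\sqrt c,\,2c),\qquad\theta_-=(\sqrt c-c)_+.$$

**Theorem 3.** *Assume $(\mathcal A)$.*

*(a) If $\Sigma=I$, then jointly for any finite set of indices $r$,*
$$\lambda_r(\widehat\Sigma)\Rightarrow\Phi(\theta_r\vee\theta_+),\qquad\lambda_{p+1-r}(\widehat\Sigma)\Rightarrow\Phi\big(-(\theta_r\vee\theta_-)\big).$$

*(b) If $c<1$ and $\Sigma\succeq K^{-1}I$, then*
$$\limsup\ \mathbb P(\widehat\Sigma\succeq0)\le e^{-\Lambda_c(1-c)}\le e^{-2/\pi}.$$
*If in addition $p^{-1}\sum_i|(\Sigma^{-1})_{ii}-\kappa|\to0$, the probability converges to $\exp\{-\Lambda_c((1-c)/\kappa)\}$. In particular, $\Sigma=I$ attains the first bound.*

*Proof.* Let $G\succeq0$ be a function of $S$ such that $\|G\|=O_P(1)$ and $p^{-1}\sum_i|G_{ii}-g|\to0$ in probability, for a constant $g>0$. We claim that
$$\lambda_r\big(\pm G^{1/2}(\widehat\Sigma-S)G^{1/2}\big)=g\,\lambda_r(\widehat\Sigma-S)+o_P(1).\tag{8}$$
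Let $\mathcal I$ be the set of stocks on which $P=P_{A/n}$ is supported, and let a subscript $\mathcal I$ denote the principal submatrix. The nonzero eigenvalues of $G^{1/2}PG^{1/2}$ are those of $G_{\mathcal I}^{1/2}P_{\mathcal I}G_{\mathcal I}^{1/2}$. By Lemma 5, $G_{\mathcal I}=gI+o_P(1)$, and w.h.p. the spectrum of $P$ is symmetric. So (8) holds with $P$ in place of $\widehat\Sigma-S$, and (6) gives the claim.

Suppose only that $p^{-1}\sum_i(g-G_{ii})_+\to0$. Then $G_{\mathcal I}\succeq(g-o_P(1))I$, and the Rayleigh quotient gives (8) for $r=1$ with $\ge$ in place of $=$.

(a) Let $x_-\le x_+$ be the limiting extreme eigenvalues of $S$ in Lemma 7, and let $s$ be the Stieltjes transform of $F_c$. Outside $[x_-,x_+]$, equation (4) reads $x=\Phi(-1/s(x))$. The increasing function $-1/s$ maps $(x_+,\infty)$ onto $(\theta_+,\infty)$, and $(-\infty,x_-)$ onto $(-\infty,-\theta_-)$.

Fix $x>x_+$. The matrix $G=(xI-S)^{-1}$ is w.h.p. positive definite and bounded. Its law is orthogonally invariant. Hence, given its eigenvalues, $u^TGu$ has mean $p^{-1}\mathrm{tr}\,G$ and variance at most $2\|G\|^2/p$, for any fixed unit vector $u$. So (8) applies with $g=-s(x)$.

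By Sylvester's law of inertia,
$$\lambda_r(\widehat\Sigma)>x\iff\lambda_r\big(G^{1/2}(\widehat\Sigma-S)G^{1/2}\big)>1.$$
Since $\theta_r$ has no atoms, this event differs from $\{\lambda_r(\widehat\Sigma-S)>-1/s(x)\}$ with probability $o(1)$. For $x<x_-$, the choice $G=(S-xI)^{-1}$ matches $\{\lambda_{p+1-r}(\widehat\Sigma)<x\}$ with $\{\lambda_r(\widehat\Sigma-S)>1/s(x)\}$ in the same way.

Finally, $\lambda_r(S+P)\ge\lambda_{r+\mathrm{rank}P}(S)$. With (6) and Lemma 7, this gives $\lambda_r(\widehat\Sigma)\ge x_+-o_P(1)$. Likewise $\lambda_{p+1-r}(\widehat\Sigma)\le x_-+o_P(1)$. Theorem 2 now yields (a).

(b) Write $S=\Sigma^{1/2}S^\circ\Sigma^{1/2}$, where $S^\circ$ is the matrix $S$ for $\Sigma=I$, and take $G=S^{-1}$. Lemma 7 gives $\|G\|=O_P(1)$ and $p^{-1}\mathrm{tr}(S^\circ)^{-1}\to1/(1-c)$. The variance bound above, applied to $(S^\circ)^{-1}$ and the vectors $\Sigma^{-1/2}e_i$, gives
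$$\frac1p\sum_i\Big|G_{ii}-\frac{(\Sigma^{-1})_{ii}}{1-c}\Big|\to0.$$
Now $\widehat\Sigma\succeq0$ exactly when $\lambda_1(-G^{1/2}(\widehat\Sigma-S)G^{1/2})\le1$. Since $(\Sigma^{-1})_{ii}\ge1/\Sigma_{ii}=1$, the one-sided form of (8) bounds the upper limit of its probability by $\mathbb P(\theta_1\le1-c)$. The last claim follows from (8) with $g=\kappa/(1-c)$. ∎

## 5 Spectral Analysis of the SRCV Matrix when $p/n\to0$

Here the bulk collapses to a point unless it is rescaled. Two scales compete: $\sqrt{p/n}$ from ordinary sampling error, and $2/p$ from small overlaps. We assume the following.

- $(\mathcal B_1)$ $\Sigma=I$, $p\to\infty$ and $p/n\to0$.
- $(\mathcal B_2)$ With $r_p=\sqrt{p/n}+2/p$, the ratio $2/(pr_p)$ converges to some $\omega\in[0,1]$.

**Theorem 4.** *Under $(\mathcal B_1)$ and $(\mathcal B_2)$, the spectral distribution of $(\widehat\Sigma-I)/r_p$ converges to*
$$\mathrm{SC}_{1-\omega}\boxplus\mathrm{CB}_\omega.$$

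The limit is the semicircle law when $n\ll p^3$, and $\mathrm{CB}_1$ when $n\gg p^3$. In the latter range, more frequent trading no longer narrows the bulk.

*Proof.* By (R1), we may neglect a matrix of rank $o_P(p)$, or one with squared Frobenius norm $o_P(pr_p^2)$. Note that $pr_p^2\ge\max(p^2/n,\,4/p)$.

*The synchronous part.* We have $1-T_N\le\tau_{N+1}$ and $\sum_{k\le2n+1}\tau_k^2=O_P(1/n)$. So $(1-T_N)I$ is negligible. Next,
$$S-T_NI=\sum_{k\le N}\tau_k(\mathbf z_k\mathbf z_k^T-I).$$
Replacing each $\tau_k$ by $1/n$ changes this by a matrix whose squared Frobenius norm has conditional mean
$$p(p+1)\sum_{k\le N}(\tau_k-1/n)^2=O_P\big(p^2/(nh^2)\big).$$
By (R3), the spectral distribution of $(S-I)/r_p$ tends to $\mathrm{SC}_{1-\omega}$.

By Lemma 4(b), $\Sigma^{\rm reg}-S$ is negligible. The summands of $V_\alpha$ are conditionally centred, so Lemma 1 gives
$$\mathbb E\big[\|V_\alpha\|_F^2;\,N\le2n\big]\le Cn^{-1}\big(\alpha^{-1}+p\log(e/\alpha)\big).\tag{9}$$

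*The case $\omega=0$.* Here $n=o(p^3)$. Take $\alpha=(pn)^{-1/2}$. Then (9) is $o(p^2/n)$. The rank of $P_\alpha$ is at most twice the number of pairs $(i,k)$ with $i\ne J_k$ and $a_k^i<\alpha$. By (A.1), this is $O_P(n\alpha)=o_P(p)$. The theorem follows in this case.

*The case $\omega>0$.* Here $p^3=O(n)$. Take $\alpha=Ap/n$. Then (9) is at most $(C/A+o(1))\,pr_p^2$.

There are $Ap+o_P(p)$ exceptional $k\le n$, and $o_P(p)$ between $n$ and $N$. Since $n\alpha^2\to0$, w.h.p. none equals $1$, no two are adjacent, and none has a second stock with $a_k^i<\alpha$. The number of pairs $(k,j)$ with $k$ exceptional and $0<b_{k-1}^j<\alpha$ is $O_P(np\alpha^2)=O_P(1)$. The number of exceptional $k$ with $I_k=J_{k-1}$ is also $O_P(1)$.

Up to rank $o_P(p)$, then, $pP_\alpha$ consists of the terms $(k,I_k,J_{k-1})$ with $k\le n$ exceptional and $I_k\ne J_{k-1}$. Given the set of these $k$, the positions are independent uniform pairs of distinct stocks. By exchangeability, the values
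$$p\,\xi_k^{ij}=\frac{\ell_k^j}h\cdot\frac{\ell_k^i}{n\delta_k/p}\,Z_k^iZ_k^j$$
are i.i.d. and independent of the positions. As in the proof of Lemma 5, $\ell_k^j/h\to1$ and $\ell_k^i\Rightarrow\eta$. The common law of the values therefore tends to that of $\eta\zeta\zeta'/v$, with $v$ uniform on $(0,A)$.

Now take a Poisson process $v_r$ of rate $p$ and independent uniform pairs $i_r\ne j_r$. By (3),
$$\sum_r\frac{\eta_r\zeta_r\zeta_r'}{v_r}\big(e_{i_r}e_{j_r}^T+e_{j_r}e_{i_r}^T\big)=\frac2{p-1}\,\mathsf C,\tag{10}$$
where $\mathsf C$ is a standard Cauchy matrix with zero diagonal. The terms with $v_r>A$ have expected squared Frobenius norm $4p/A$ in total.

Couple the terms with $v_r<A$ to those of $pP_\alpha$, so that all but $o_P(p)$ are matched in position. The matched values can be taken to be i.i.d. pairs whose difference tends to zero in probability. The unmatched terms, and those whose values differ by more than $\varepsilon$, have total rank $o_P(p)$. The other differences have squared Frobenius norm $O_P(\varepsilon^2Ap)$, since only $O_P(1)$ pairs of terms share a position. By (R1), replacing $pP_\alpha$ by (10) thus causes an error that vanishes as $p\to\infty$ and then $A\to\infty$.

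It remains to separate the two parts. Let $\mathcal K$ be the set of $k$ such that $k$ or $k+1$ is exceptional, and put
$$S'=\sum_{k\le N,\ k\notin\mathcal K}\tau_k(\mathbf z_k\mathbf z_k^T-I).$$
The omitted terms have squared Frobenius norm $O_P(\alpha p^2/n)$, so they are negligible. Given $\mathcal T$, the matrix $S'$ is orthogonally invariant and independent of $P_\alpha$. We may therefore replace it by $OS'O^T$, with $O$ Haar and independent of everything else. Replace $pP_\alpha$ by (10), apply (R4) and (R5), and let $A\to\infty$. ∎

## 6 Numerical Illustration

Eigenvalues above the Marčenko–Pastur edge are commonly read as market or sector factors. The table gives two limiting probabilities for uncorrelated stocks. They are evaluated from (5) and Theorem 3, not simulated.

| $c$ | 0 | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|---|
| $\widehat\Sigma$ is positive semidefinite | 0.53 | 0.43 | 0.24 | 0.01 | 0 |
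| An eigenvalue separates above the edge | 1 | 0.90 | 0.76 | 0.63 | 0.49 |

Some error terms in our proofs decay only as powers of $1/\log p$. The figures should therefore not be read as accurate values for a small portfolio.

## 7 Conclusion and further directions

Replacing the overlap weights by scalars gives the correct unscaled bulk of the SRCV matrix. It misses an error of order one in operator norm, whose eigenvalues form the Poisson process with mean function (5), together with its mirror image.

The defect is easy to remove when $p$ is large. The matrix $\Sigma^{\rm reg}$ is computable from the data and the trading rate. By Lemma 4 it is within $o_P(1)$ of $S$ in operator norm, and so is the unweighted refresh-time realized covariance.

We assumed equal trading rates, constant volatility, and no drift or microstructure noise. Unequal rates are the natural next case, because the slowest stocks then set the refresh times. Another is a covariance matrix with a market eigenvalue of order $p$. We make no claim about the spectrum of the Hayashi–Yoshida matrix.

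## Appendix: Lemmas

Let $V_k$ be the contribution of interval $k$ to $V_\alpha$, defined whether or not $k\le N$. Write $V_k^{ij}=U_k^{ij}Z_k^iZ_k^j$. Thus $U_k^{ij}=\ell_k^i\ell_k^j/(\nu L_k^{ij})$ on stale non-critical triples, and $U_k^{ij}=0$ elsewhere.

**Lemma 1.** *For $p\ge2$, $\alpha\in(0,1)$ and $k\ge2$,*
$$\mathbb E\|U_k\|_F^2\le\frac C{n^2}\Big(\frac1\alpha+p\log\frac e\alpha\Big),\qquad\mathbb E\|U_k\|_F^4\le\frac C{n^4}\Big(\frac1{\alpha^3}+\frac{p^2}\alpha\Big).$$
*Also $\mathbb E\|U_1\|_F^2\le Cp/n^2$.*

*Proof.* Let $m$ be the number of stale returns $(i,k)$ with $i\ne J_k$. We first show that, for $f\ge0$ supported on $(0,1)$ and $q\in\{0,1,2\}$,
$$\mathbb E\Big[m(1+D_k)^{2q}\sum_{i\ne J_k}f(a_k^i)\Big]\le Ch^{2q}\int_0^1f.\tag{A.1}$$
Sum over the pair $(J_k,i)$, and condition on $D_k=y$ and $a_k^i=a$. The other $p-2$ exponentials are conditioned to lie below $y$. Each exceeds $y-1$ with probability at most $e^{1-y}$. The left side is therefore at most
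$$\int_0^1f(a)e^a\,da\int_0^\infty p(p-1)e^{-2y}(1-e^{-y})^{p-2}\,(1+y)^{2q}(1+pe^{1-y})\,dy.$$
The second integral is an expectation under the law of $E^{(p-1)}$. Since $e^{-E^{(p-1)}}$ is Beta$(2,p-1)$, the variable $pe^{-E^{(p-1)}}$ has second moment at most $6$. Cauchy–Schwarz gives (A.1).

For $k=1$ we have $U_1^{ij}\le D_1/\nu$, and (A.1) gives the last claim.

Let $k\ge2$, and write $b^j=b_{k-1}^j$ and $E^j=E_{k-1}^j$. For a stale triple,
$$\frac{\ell_k^i\ell_k^j}{L_k^{ij}}=\ell_k^j\,\frac{a_k^i+b^i}{a_k^i+b^i\wedge b^j}\le(D_k+b^j)\Big(1+\frac{b^i}{a_k^i+b^j}\Big).$$
If the triple is not critical, then $a_k^i+b^j\ge(x+b^j)/2$, where $x=a_k^i\vee\alpha$. With $\phi(y)=1+y+1/(x+y)$, it follows that
$$R_i:=\sum_j(U_k^{ij})^2\le\frac4{\nu^2}(1+D_k)^2(1+E^i)^2\Big(\phi(0)^2+\sum_{j\ne i}\phi(E^j)^2\Big).$$
For fixed $x$ we have $\mathbb E\phi(\eta)^2\le C/x$ and $\mathbb E\phi(\eta)^4\le C/x^3$. Averaging over interval $k-1$ gives, for $q=1,2$,
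$$\mathbb E[R_i^q\mid E_k]\le C\nu^{-2q}(1+D_k)^{2q}\,(x^{-2}+p/x)^q.$$
Only the $m$ stale rows other than $J_k$ can be nonzero, so $\|U_k\|_F^{2q}\le m\sum_iR_i^q$. Apply (A.1) and integrate. ∎

**Lemma 2.** *Under $(\mathcal A)$, for $A\ge1$, $\ \limsup_p\mathbb E\big[\|V_{A/n}\|\wedge1\big]\le CA^{-1/4}$.*

*Proof.* The term $k=1$ vanishes in the limit by Lemma 1. We may assume $N\le2n$. By (1) and the exchangeability of the trading times, $\mathbb EV_2$ is a scalar multiple of $\Sigma-I$. By (A.1), a given triple is stale with probability at most $C/p$. Cauchy–Schwarz bounds the scalar by $C/(n\sqrt p)$. Hence $n\|\mathbb EV_2\|\to0$.

The $V_k$ with $k\ge2$ of a fixed parity are i.i.d. Consider their centred partial sums up to $2n$. By Doob's inequality and symmetrization, the fourth moment of the largest norm is at most $C\,\mathbb E\,\mathrm{tr}(\tilde V\tilde V^T)^2$. Here $\tilde V=\sum_k\epsilon_kV_k$, with independent random signs.

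Expand the trace, and bound the crossing pairing by $\mathrm{tr}(V_kV_l^T)^2\le\mathrm{tr}(V_k^TV_kV_l^TV_l)$. The result is at most
$$C\big(n\,\mathbb E\|V_2\|_F^4+n^2\|\mathbb EV_2^TV_2\|_F^2+n^2\|\mathbb EV_2V_2^T\|_F^2\big).$$
We have $\mathbb E\|V_2\|_F^4\le C\,\mathbb E\|U_2\|_F^4$. For a unit vector $u$, the bound $\mathrm{Cov}(Z_2)\preceq KI$ and exchangeability give
$$\mathbb E\|V_2u\|^2\le3K\sum_{i,j}u_j^2\,\mathbb E(U_2^{ij})^2=\frac{3K}p\,\mathbb E\|U_2\|_F^2.$$
The same holds for $V_2^T$. By Lemma 1, the fourth moment is thus at most
$$C\Big(n\,\mathbb E\|U_2\|_F^4+\frac{n^2}p\big(\mathbb E\|U_2\|_F^2\big)^2\Big)\le C\Big(\frac1A+\frac1p+\frac{p\log^2n}{n^2}\Big).\qquad∎$$

For the next two lemmas, add to $\mathcal T$ an independent vector $E_0$ of standard exponentials, and put $T_{-1}=0$. Then $b_k^i\le E_k^i$ for all $k\ge0$.

Say that a $p\times N$ matrix $F$ is *dominated* by a nonnegative $\mathcal T$-measurable array $\sigma$ if $F_{ik}=\int f_{ik}\,dX^i$, where $f_{ik}$ is determined by $\mathcal T$, vanishes outside $(T_{k-2},T_k]$, and satisfies $\nu\int f_{ik}^2\le\sigma_{ik}^2$. Put
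$$m(\sigma)^2=\nu^{-1}\,\mathbb E\big[\|(\sigma_{ik}\zeta_{ik})_{i\le p,\,k\le N}\|^2\mid\mathcal T\big].$$
Let $\|\cdot\|_\circ$ be the matrix norm whose unit ball is the convex hull of the matrices $uv^T$ with $\|u\|_\infty,\|v\|_\infty\le1$. It is submultiplicative for the entrywise product.

**Lemma 3.** *Let $F$ and $F'$, with columns $F_k$ and $F_k'$, be dominated by $\sigma$ and $\sigma'$.*

*(a) $\mathbb E[\|F\|^2\mid\mathcal T]\le2Km(\sigma)^2$.*

*(b) If the matrices $B_k$ are $\mathcal T$-measurable and $\|B_k\|_\circ\le\beta$, then*
$$\mathbb E\Big[\big\|\textstyle\sum_kB_k\circ F_kF_k'^T\big\|\Bigm|\mathcal T\Big]\le2K\beta\,m(\sigma)m(\sigma').$$

*(c) Assume $(\mathcal A)$. If $\sigma_{ik}\le\varphi(E_{k-1}^i,E_k^i)+\chi_{ik}$ with $\varphi,\chi\ge0$, then*
$$m(\sigma)=O_P\Big(h^{-1/2}\big(\|\varphi(\eta,\eta')\|_{L^4}+\sqrt p\,\max_{i,k}\|\chi_{ik}\|_{L^2}\big)\Big).$$

*Proof.* (a) Given $\mathcal T$, columns of the same parity are independent. By Schur's product theorem, column $k$ has covariance
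$$\Sigma\circ\big(\langle f_{ik},f_{jk}\rangle\big)_{ij}\preceq K\nu^{-1}\mathrm{diag}(\sigma_{ik}^2).$$
Adding an independent centred Gaussian matrix cannot decrease the expected squared norm. Apply this to the even and odd columns separately.

(b) Write $B_k=\beta\,\mathbb E'[u_kv_k^T]$ for auxiliary random vectors with entries bounded by one. Let $u$ and $v$ be the matrices with these columns. The sum equals $\beta\,\mathbb E'[(u\circ F)(v\circ F')^T]$. The two factors are still dominated by $\sigma$ and $\sigma'$. Use (a) and Cauchy–Schwarz.

(c) The function $m$ is monotone and subadditive, and we may assume $N\le2n$. For $\chi$ use the Frobenius norm. For $\varphi$, first replace the conditional $L^2$ norm by the $L^1$ norm, by the equivalence of Gaussian moments. The columns of each parity form a matrix with i.i.d. centred entries. Latała's theorem [24] bounds the expected norm of such a $p\times d$ matrix by $C(\sqrt p+\sqrt d)$ times the $L^4$ norm of an entry. ∎

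**Lemma 4.** *Assume $(\mathcal A)$.*

*(a) $\|\Sigma^{\rm reg}-S\|$ and $\|\sum_{k\le N}\Delta_k\Delta_k^T-S\|$ tend to zero in probability.*

*(b) If $\Sigma=I$, then $\|\Sigma^{\rm reg}-S\|_F^2=o_P(p^2/n)$.*

*Proof.* Put $w=\sqrt h$. Call $(i,k)$ *good* if $E_{k-1}^i\le w$, $E_k^i\le w$ and $h/2\le D_k\le10h$. Call it *bad* otherwise. For large $p$, good returns are not stale, and
$$\mathbb P\big(D_k\notin[h/2,10h]\big)\le\exp(-pe^{-h/2})+pe^{-10h}\le Cp^{-9}.$$

(a) Split the $p\times N$ matrix of returns as $\Delta^g+\Delta^b+\Delta^s$. The three parts contain the good returns, the bad returns that are not stale, and the stale returns.

In Lemma 3(c) take $\chi_{ik}=(1+D_k+E_{k-1}^i)\mathbf 1\{D_k\notin[h/2,10h]\}$, for which $\sqrt p\,\|\chi_{ik}\|_{L^2}\le C/p$. Since $\ell_k^i\le D_k+E_{k-1}^i$, we obtain the following bounds.

| Matrix | Dominating array $\sigma$ | $m(\sigma)$ |
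|---|---|---|
| $Y$, $\ \Delta^g$ | $\sqrt{D_k+w}$ | $O_P(1)$ |
| $\Delta^g-Y$ | $\sqrt{2w}+\sqrt{D_k}\,\mathbf 1_{\rm bad}$ | $o_P(1)$ |
| $\Delta^b$, $\ \Delta^s$ | $\sqrt\ell\,\mathbf 1_{\rm bad}$ | $o_P(1)$ |
| $\sqrt\ell\circ\Delta^g$ | $\ell$ | $O_P(\sqrt h)$ |
| $\sqrt\ell\circ\Delta^b$ | $\ell\,\mathbf 1_{\rm bad}$ | $O_P(\sqrt h\,e^{-w/8})$ |

The first three rows show that $\Delta\Delta^T$ and $\Delta^g\Delta^{gT}$ are both within $o_P(1)$ of $S=YY^T$. Next,
$$\Sigma^{\rm reg}=\sum_k\Psi_k\circ(\Delta_k^g+\Delta_k^b)(\Delta_k^g+\Delta_k^b)^T+\mathrm{diag}(\Delta^s\Delta^{sT}).$$
The last term has norm at most $\|\Delta^s\|^2=o_P(1)$.

To control the weights, use the identity
$$\frac1{L_k^{ij}}=\int_0^\infty\!\!\int_0^\infty\frac2{(s+t)^3}\big(1-\mathbf 1_{a_k^i>s}\mathbf 1_{a_k^j>s}\big)\big(1-\mathbf 1_{b_{k-1}^i>t}\mathbf 1_{b_{k-1}^j>t}\big)\,ds\,dt.$$
As a matrix in $(i,j)$, the product of the two brackets has $\|\cdot\|_\circ\le4$. On the stocks that are not stale it vanishes for $s<1$. Hence $\|(1/L_k^{ij})\|_\circ\le4$ on those stocks. By Lemma 3(b) and the last two rows of the table, the terms containing $\Delta^b$ have norm $O_P(he^{-w/8})=o_P(1)$.

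On the good stocks, the product vanishes for $s<D_k-w$. It equals one when $s\ge D_k$ and $t\ge w$. On these stocks, therefore,
$$\Big\|\Big(\frac1{L_k^{ij}}-\frac1{D_k+w}\Big)_{ij}\Big\|_\circ\le\frac4{D_k-w}-\frac4{D_k+w}.$$
Since also $|\ell_k^i-D_k|\le w$, we get $\|(\Psi_k^{ij}-1)\|_\circ\le Cw/h$ on the good stocks. Lemma 3(b) gives
$$\Big\|\sum_k\Psi_k\circ\Delta_k^g\Delta_k^{gT}-\Delta^g\Delta^{gT}\Big\|=O_P(w/h).$$
This proves (a).

(b) For $i\ne j$, the $k$th summand of $(\Sigma^{\rm reg}-S)_{ij}$ is conditionally centred. If both returns are good, its conditional second moment is
$$\nu^{-2}\big((\Psi_k^{ij})^2\ell_k^i\ell_k^j-2\Psi_k^{ij}a_k^ia_k^j+D_k^2\big)\le C\nu^{-2}hw.$$
In every case this moment is at most $2\nu^{-2}((\ell_k^i\ell_k^j)^2+D_k^2)$. A return is bad with probability at most $Ce^{-w}$. The unconditional second moment is therefore at most
$$C\nu^{-2}(hw+h^4e^{-w/2})=o(n^{-2}).$$
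The summands are conditionally 1-dependent, so the off-diagonal entries contribute $o_P(p^2/n)$.

A diagonal entry has conditional mean $-b_N^i/\nu$, where $b_N^i\le D_N$. Its conditional second moment is at most $C\nu^{-2}\sum_{k\le N}((\ell_k^i)^2+D_k^2)$. So the diagonal contributes $O_P(p/n)$. ∎

**Lemma 5.** *Assume $(\mathcal A)$ and fix $A$.*

*(a) W.h.p. $P_{A/n}=\sum_k(e_{I_k}w_k^T+w_ke_{I_k}^T)$, where the sum is over exceptional $k$ and the vectors $e_{I_k},w_k$ have pairwise disjoint supports. The union $\mathcal I$ of these supports has size $O_P(1)$. The nonzero eigenvalues $\pm\|w_k\|$ converge in distribution to the numbers $\pm\theta^A(v)$, $v<A$, of (7).*

*(b) Let $G$ be a symmetric matrix that is a function of $S$, with $\|G\|=O_P(1)$. If $p^{-1}\sum_i|G_{ii}-g|\to0$ in probability, then $G_{\mathcal I}=gI+o_P(1)$. If $p^{-1}\sum_i(g-G_{ii})_+\to0$ in probability, then $G_{\mathcal I}\succeq(g-o_P(1))I$.*

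*Proof.* Use (E), and condition on all the $\delta_k$. This leaves the law of the lower $p-1$ order statistics unchanged.

For exceptional $k$, the stocks with $b_{k-1}^j<A/n$ are $J_{k-1}$, for which $b_{k-1}^j=0$, and those holding the smallest order statistics in interval $k-1$. The points $nE_{k-1}^{(m)}$ converge to a Poisson process of rate $c$, independently for different $k$. So the values $nb_{k-1}^j$ converge to the points $y_m<A$ of (7), and $O_P(1)$ stocks are involved.

Now condition on all order statistics and on $X$. This fixes $S$ and the ranks involved. The rankings remain independent uniform permutations. The labels of the stocks involved are therefore within $o_P(1)$ in total variation of independent uniform labels. In particular, they are distinct w.h.p. This gives the stated form of $P_{A/n}$.

For independent uniform labels $i,j$, the mean of $G_{ij}^2$ is at most $\|G\|^2/p$. The mean of $|G_{ii}-g|$, or of $(g-G_{ii})_+$, is the average appearing in (b). Markov's inequality proves (b).

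The same bound, applied to $\Sigma$, gives $\Sigma_{\mathcal I}=I+o_P(1)$. Hence, given $\mathcal T$, the variables $Z$ involved are asymptotically independent standard normals.

The rank of $i=I_k$ in interval $k-1$ is uniform. By the Glivenko–Cantelli theorem, $\ell_k^i=\delta_k+b_{k-1}^i$ is asymptotically standard exponential. It is asymptotically independent of the order statistics, and these lengths are conditionally independent for different $k$.

Similarly, each $j$ in the support of $w_k$ has a uniform rank in interval $k$. Hence $b_k^j=O_P(1)$, and
$$\ell_k^j=E_k^{(p-1)}+\delta_k-b_k^j+b_{k-1}^j=h+O_P(1).$$
Finally, $L_k^{ij}=\delta_k+b_{k-1}^j$ w.h.p. By (1), the $j$th entry of $w_k$ is
$$\frac{\ell_k^j}h\cdot\frac{\ell_k^iZ_k^iZ_k^j}{n\delta_k+nb_{k-1}^j}.$$
Taking norms gives (7). ∎

**Lemma 6.** *The numbers $\theta^\infty(v)$ form a Poisson process whose expected number of points above $t$ is $\Lambda_c(t)$.*

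*Proof.* By the marking theorem, it suffices to compute $\int_0^\infty\mathbb P(\theta^\infty(v)>t)\,dv$. Let $Q_v=\sum_{m\ge0}\zeta_m^2/(v+y_m)^2$. The Laplace functional of the Poisson process gives
$$\mathbb Ee^{-sQ_v}=\frac v{\sqrt{v^2+2s}}\exp\Big\{-c\int_v^\infty\Big(1-\frac y{\sqrt{y^2+2s}}\Big)dy\Big\}=\frac{v\,e^{-c(\sqrt{v^2+2s}-v)}}{\sqrt{v^2+2s}}.$$
This is the Laplace transform of the reciprocal inverse Gaussian density
$$\frac v{\sqrt{2\pi q}}\exp\Big\{-\frac{(vq-c)^2}{2q}\Big\},\qquad q>0.$$
The integral of this density over $v>0$ is $q^{-2}\,\mathbb E(c+\sqrt q\,\zeta')_+$. Substituting $q=u^{-2}$, we obtain
$$\int_0^\infty\mathbb P(Q_v>r^{-2})\,dv=2\int_0^r\mathbb E(cu+\zeta')_+\,du.$$
Put $r=\eta|\zeta|/t$ and $u=x|\zeta|$, and average over $\eta$ and $\zeta$. The required mean is
$$\int_0^\infty e^{-tx}\,2\,\mathbb E\big[|\zeta|\,(cx|\zeta|+\zeta')_+\big]\,dx.$$
In polar coordinates, for $y\ge0$,
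$$2\,\mathbb E\big[|\zeta|(y|\zeta|+\zeta')_+\big]=\frac4\pi\int_{-\arctan y}^{\pi/2}\cos\phi\,(y\cos\phi+\sin\phi)\,d\phi=\frac2\pi+y+\frac2\pi\,y\arctan y.$$
This gives (5). ∎

**Lemma 7.** *Assume $(\mathcal A)$. If $F^\Sigma\to H$, then $F^S$ converges to the law given by (4). If $c=0$, then $\|S-\Sigma\|\to0$ in probability. If $\Sigma=I$, then for each fixed $r$, in probability,*
$$\lambda_{p+1-r}(S)\to x_-=(1-\sqrt c)_+^2,\qquad\lambda_r(S)\to x_+=\begin{cases}(1+\sqrt c)^2,&c\le1,\\2+2c,&c>1.\end{cases}$$

*Proof.* Let $B$ be a symmetric $d\times d$ matrix and $\Gamma$ a $d\times q$ standard Gaussian matrix. Bernstein's inequality and a net on the sphere give the standard bound
$$\mathbb E\|\Gamma^TB\Gamma-(\mathrm{tr}B)I\|\le C\big(\sqrt q\,\|B\|_F+q\|B\|\big).\tag{A.2}$$

Let $c=0$. The largest $D_k$ with $k\le2n$ is the maximum of at most $2np$ exponentials. Hence
$$p\max_k\tau_k=O_P\big(p\log(np)/(nh)\big)=o_P(1).$$
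Apply (A.2) with $B=\mathrm{diag}(\tau_k)_{k\le N}$ and $q=p$. Here $\|B\|_F^2\le\max_k\tau_k$ and $\mathrm{tr}B=T_N\to1$. This gives $\|S-\Sigma\|\to0$, and the other claims follow.

Let $c>0$. Split $S=S_1+S_2$, where $S_1$ contains the intervals with $|D_k-h|\le\sqrt h$. By Chebyshev's inequality, $S_2$ has $q=o_P(p)$ terms. In the sense of quadratic forms, $S_1$ is within a factor $1+o_P(1)$ of a Wishart matrix with $n(1+o_P(1))$ degrees of freedom. So (R1) and (R2) give the limit of $F^S$.

Now let $\Sigma=I$. Since $S\succeq S_1$, the same facts give the lower edge. They also give $\lambda_r(S)\ge(1+\sqrt c)^2-o_P(1)$.

Fix $x>(1+\sqrt c)^2$. Write $S_2=\Gamma\tau\Gamma^T$, where $\tau$ is the diagonal matrix of its weights. W.h.p. $xI-S_1\succ0$. The number of eigenvalues of $S$ above $x$ is then the number of eigenvalues above $1$ of
$$\tau^{1/2}\Gamma^T(xI-S_1)^{-1}\Gamma\tau^{1/2}.$$
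Given $\mathcal T$, $\Gamma$ is independent of $S_1$. By (A.2), this matrix is within a factor $1+o_P(1)$ of $|s(x)|\,p\tau$.

For $y>1$ we have $\mathbb P(D_k>yh)\asymp p^{1-y}$, and $n\asymp p$. So the $r$th largest $D_k/h$ tends to $2$, and the $r$th largest $p\tau_k$ tends to $2c$. Hence w.h.p. $\lambda_r(S)>x$ if $1/|s(x)|<2c$, and w.h.p. $\lambda_r(S)\le x$ if $1/|s(x)|>2c$.

The function $1/|s(x)|$ increases from $c+\sqrt c$ at the edge, and its inverse is $\Phi$. Therefore $\lambda_r(S)\to\Phi(\theta_+)=x_+$. ∎
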